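# Thompson Sampling via Re-initialization Alone: Sharp Bayesian Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operator Thompson sampling explores by retraining a freshly initialized model on unperturbed data. With noisy observations, this procedure underestimates the posterior variance, so guarantees for exact Thompson sampling do not cover it. We determine its Bayesian regret in the infinite-width limit, for linear objectives, finite search spaces and arbitrary operator-valued kernels. Unless each candidate's output determines the objective value of every other candidate, the regret is $\Theta(T/\log T)$. For independent, identically distributed candidates with scalar outputs, it is asymptotic to the regret of random search divided by $16\log T$, at every positive noise level. Tuning helps only in part: the best schedule of regularization and initialization inflation has regret $\Theta(T^{1/3})$.

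## 1 Introduction

Sample-then-optimize methods turn an ordinary training routine into a Thompson sampling (TS) algorithm. Each round draws new initial weights, fits the data, and queries the maximizer of the fitted model. Oliveira, Wang, Chai and Bonilla [1] used this idea in neural operator Thompson sampling (NOTS), which seeks

$$a^*\in\operatorname*{argmax}_{a\in\mathcal S} f(G_*(a))$$

for an unknown operator $G_*$ and a known functional $f$. For finite $\mathcal S$ and linear $f$, they proved Bayesian regret $O(\sqrt{T\log T})$ when the models are exact posterior samples.

The trained models are not exact samples. Appendix C.4 of [1] computes the missing variance, attempts to transfer the regret bound by a change of measure, and explains why that attempt fails. It notes that perturbing the labels would restore exactness. It then suggests that the bound remains approximately valid without this step, since the missing variance is small when the noise is small.

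We ask what regret re-initialization achieves by itself. The answer is sublinear by only one logarithmic factor. We identify the exceptional kernels and obtain the leading constant in symmetric problems. We also prove matching upper and lower bounds for the best schedule, including their dependence on the noise level.

## 2 Related work

**Sampling by retraining.** Random initialization gives exact posterior samples in noiseless linear models [2]. With noise, exactness is recovered by also perturbing the labels [3, 4]. Anchored ensembles [5] omit that step, and Dwaracherla et al. [6] bound the resulting divergence from the posterior from below. Dai et al. [7] state a training loss with unperturbed labels and analyze its minimizer as a posterior sample. Closest to our work, Oliveira [8] proves sublinear regret for nonlinear models regularized toward a fresh initialization, for a fixed objective with a unique optimum on a finite domain. Our model class is narrower, but we obtain matching bounds on the Bayesian regret. Guarantees for a fixed objective can be very different from these (Proposition 4).

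**Under-exploration in bandits.** Approximate inference [9] and overconfident priors [10] can make TS incur linear or polynomial regret. Greedy and nearly greedy rules can abandon the best arm forever [11]. Slivkins et al. [12] characterize the failure of greedy through an identifiability condition, which is similar in spirit to our Definition 1. Deterministic bonuses that decay like $1/n$ appear in [13, 14]. These works do not give the rates studied here.

**Proof techniques.** Near-ties govern Bayesian regret in the work of Lai [15], and $O(\log^2T)$ is attainable by confidence-bound rules [15, 16]. We adapt the saturated-arm argument of Agrawal and Goyal [17]. To handle arbitrary kernels without losing logarithmic factors, we use a bound on weighted pseudoinverses due to Dikin, Stewart and Todd [18, 19].

## 3 Preliminaries

**Problem formulation.** We work in the setting of [1, Proposition 2]. The operator $G_*$ is a centered vector-valued Gaussian process, and the search space $\mathcal S$ is finite. A query returns

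$$y_t=HG_*(a_t)+\xi_t\in\mathbb R^m,\qquad \xi_t\sim\mathcal N(0,\sigma^2I),$$

where $H$ is a linear observation operator and the noise is independent across rounds. The objective is $\mu(a)=u^\top HG_*(a)$. We choose units so that $\|u\|=1$ and $0<\sigma\le1$. The gap of $a$ is $\Delta_a=\max_b\mu(b)-\mu(a)$, and the Bayesian regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{a_t}$.

**Feature representation.** Let $\mathbf K$ be the covariance matrix of $(HG_*(a))_{a\in\mathcal S}$, and let $d$ be its rank. Factor $\mathbf K=\Phi^\top\Phi$, where $\Phi$ has blocks $\Phi_a\in\mathbb R^{d\times m}$. Then

$$HG_*(a)=\Phi_a^\top w,\qquad \mu(a)=x_a^\top w,\qquad x_a:=\Phi_au,\qquad w\sim\mathcal N(0,I_d).$$

We assume that the $x_a$ are distinct. If $x_a$ is not a vertex of their convex hull, then almost surely $a$ is neither optimal nor selected by the algorithm below. We discard such candidates and assume that $N\ge2$ remain.

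**Notation.** Throughout, $T\ge3$. Positive constants $c,C,C_1,\dots$ depend only on $\mathbf K$ and $u$, unless stated otherwise. The standard normal upper tail is $Q$.

## 4 Anchored Thompson sampling

A *schedule* is a deterministic sequence of regularization factors $\lambda_t>0$ and initialization scales $\beta_t\ge1$. It may depend on $T$, $\sigma$ and the kernel. In round $t$, the algorithm draws a fresh $z_t\sim\mathcal N(0,I_d)$ and computes

$$w_t=\operatorname*{argmin}_{w'}\ \sum_{s<t}\|y_s-\Phi_{a_s}^\top w'\|^2+\lambda_t\|w'-\beta_tz_t\|^2 .$$

It then queries the candidate $a_t$ with the largest score $\mu_t(a):=x_a^\top w_t$. We write $\rho_t=\lambda_t\beta_t$.

The law of the scores depends on $\Phi$ only through $\mathbf K$. The *calibrated* schedule $\lambda_t=\sigma^2$, $\beta_t=1$ is therefore infinite-width NOTS with last-layer training, as formulated in [1, App. C.4]. The main text of [1] drops the anchor from the penalty. The exact minimizer of that loss does not depend on the initial last-layer weights, so we study the anchored version.

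## 5 Theoretical results

All proofs are in the appendix. The following informal picture explains the rates.

After $n$ queries, a candidate's estimation error is of order $\sigma/\sqrt n$, but re-initialization moves its score by only about $\rho/n$. Over $T$ rounds, it can offset a total noise deficit of about $\rho\sqrt{\log T}$. A candidate that is better by $\Delta$ accumulates such a deficit with probability about $\exp(-c\Delta\rho\sqrt{\log T}/\sigma^2)$, and is then ignored. Averaging the loss $\Delta T$ over the prior gives $T\sigma^4/(\rho^2\log T)$.

This picture requires that querying one candidate can leave the value of another unknown.

**Definition 1.** The problem is *revealing* if $x_b\in\operatorname{range}\Phi_a$ for all $a,b\in\mathcal S$. Equivalently, the noiseless output of any one candidate determines all objective values.

### 5.1 Bayesian cumulative regret bounds

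We summarize a schedule by the number

$$h_T:=\min\Big\{h\ge1:\ \sum_{t\le T}e^{-\sigma^2h^2/\rho_t^2}\le h\Big\}.$$

Roughly, $h_T$ rounds receive a perturbation $\rho_tz_t$ larger than $\sigma h_T$. The definition gives $h_T\le1+\sigma^{-1}\max_{t\le T}\rho_t\sqrt{\log T}$.

**Proposition 1.** *If the problem is not revealing, then every schedule satisfies*

$$R_T\ \ge\ c\Big(1+\sigma h_T+\frac{\sigma^2T}{h_T^2}\Big).$$

**Proposition 2.** *Let $\lambda_t=\lambda$ and $\beta_t=\beta$ be constant, and set $h=1+\lambda\beta\sqrt{\log T}/\sigma$. Then*

$$R_T\ \le\ C\Big(\Lambda\,(1+\sigma h)+\frac{\sigma^2T}{h^2}\Big),$$

*where $\Lambda=1$ if $\beta\ge2$, and $\Lambda=(\log T)^{d/2+1}$ otherwise. The same bound holds on any block of $T$ consecutive rounds on which the schedule is constant.*

For a constant schedule with $h\le\sqrt T$, the definition of $h_T$ gives $h/3\le h_T\le h$. In that range, the two bounds match up to constants when $\beta\ge2$.

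**Corollary 1.** *Fix $\sigma$, $\lambda$ and $\beta$. If the problem is revealing, then $R_T=O(\log T)$. Otherwise, $R_T=\Theta(T/\log T)$. In the latter case, the calibrated schedule satisfies, uniformly in $\sigma$,*

$$c\,T\min\Big\{\sigma^2,\frac1{\log T}\Big\}\ \le\ R_T\ \le\ C\,T\min\Big\{\sigma^2,\frac1{\log T}\Big\}+C(\log T)^{(d+3)/2}.$$

Small noise therefore helps, but it does not preserve the rate of exact TS. The regret is at least linear, with slope of order $\sigma^2$, until $T$ is about $e^{1/\sigma^2}$. Logarithmic inflation changes little. With unperturbed labels, the scaling in [7] corresponds to $\lambda_t=\sigma^2$ and $\beta_t=O(\log t)$, for which Proposition 1 gives $R_T=\Omega(T/\log^3T)$.

**Corollary 2.** *If the problem is not revealing, then*

$$c\,(1+\sigma^{4/3}T^{1/3})\ \le\ \inf_{\text{schedules}}R_T\ \le\ C\,(1+\sigma^{4/3}T^{1/3}).$$

*The upper bound is attained by $\beta=2$ and $\lambda\beta=\sigma^{4/3}T^{1/3}/\sqrt{\log T}$. A schedule that does not depend on $T$ attains it up to an additive $C\log T$.*

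### 5.2 The leading constant

For nonsingular $\mathbf K$, set $\kappa_a^2=u^\top[\mathbf K^{-1}]_{aa}u$. When $m=1$, $\kappa_a^{-2}$ is the variance of $\mu(a)$ given all other objective values. Let $\varrho$ be the density at $0^+$ of the difference between the two largest objective values.

**Proposition 3.** *Let $\mathbf K$ be nonsingular, and fix $\sigma$, $\lambda$ and $\beta$. Then*

$$\lim_{T\to\infty}\frac{\log T}{T}R_T=\frac{\sigma^4}{\lambda^2\beta^2}\cdot\frac{\varrho\,\bar v}{16},$$

*where $\bar v$ is a weighted average of the numbers $\kappa_a^{-2}$.*

The weights, given in (10), record which candidate prevails at an exact tie. When all $\kappa_a$ are equal, the constant is explicit. For the calibrated schedule, it is then independent of the noise level.

### 5.3 Individual runs

**Proposition 4.** *Fix $\sigma$, $\lambda$, $\beta$ and any $w$. Almost surely, each suboptimal candidate is queried $O(\sqrt{\log T})$ times in the first $T$ rounds.*

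The implied constant is random. The large Bayesian regret comes from infrequent runs that stay on a nearly optimal candidate for a very long time. A small number of trials can easily miss them.

## 6 Examples

**Neural operator kernels.** For the single-hidden-layer model of [1] observed on a grid, the entries of $\mathbf K$ are proportional to $\mathbb E[\alpha(\omega^\top \mathbf v)\alpha(\omega^\top \mathbf v')]$. Here $\alpha$ is the activation, $\omega$ is a nondegenerate Gaussian vector, and $\mathbf v,\mathbf v'$ are the layer's inputs at pairs consisting of a candidate and a grid point.

Suppose that these inputs are distinct and share a nonzero bias coordinate, and that $\alpha$ is Lipschitz and not a polynomial. A null vector $\gamma$ of $\mathbf K$ would give $\sum_i\gamma_i\alpha(\omega^\top\mathbf v_i)=0$ for every $\omega$. Ridge functions with such an activation and a bias span a dense subspace of the continuous functions on any compact set [20], so $\gamma=0$. Hence $\mathbf K$ is nonsingular, the problem is not revealing, and Proposition 3 applies.

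**Translates.** A Fourier neural operator with constant bias on a periodic grid commutes with grid translations. If $\mathcal S$ consists of translates of one input, each output determines all the others, and the problem is revealing.

**Independent candidates.** Suppose that the outputs are i.i.d. with nonsingular covariance $\mathbf K_0$. Let $\phi$ be the standard normal density and $F=1-Q$. Integration by parts gives $N\int x\phi F^{N-1}=N(N-1)\int\phi^2F^{N-2}$, so $\mathbb E\max_a\mu(a)=\varrho\,u^\top\mathbf K_0u$. Random search has regret $R_T^{\rm RS}=T\,\mathbb E\max_a\mu(a)$. The calibrated schedule thus satisfies

$$\frac{R_T}{R_T^{\rm RS}}\sim\frac{1}{(u^\top\mathbf K_0u)(u^\top\mathbf K_0^{-1}u)}\cdot\frac1{16\log T}.$$

The first factor equals one when $u$ is an eigenvector of $\mathbf K_0$, in particular for scalar outputs.

## 7 Conclusion

Outside revealing problems, re-initialization alone has Bayesian regret of order $T/\log T$ with fixed parameters, and $T^{1/3}$ with the best schedule.

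**Discussion.** These results are consistent with Proposition 2 of [1], which concerns exact samples. They show that its rate does not carry over to the calibrated anchored algorithm at any positive noise level. The label perturbation described in [1, App. C.4] removes the problem at little computational cost.

**Limitations and future work.** Our constants depend on the kernel and may be poor for large or ill-conditioned search spaces. The limit in Proposition 3 is approached very slowly when the noise is small, so Corollary 1 is the more relevant statement at practical horizons. We do not treat finite widths, nonlinear functionals or data-dependent schedules.

# Appendix

Section A.1 collects estimates that hold for every kernel and proves Proposition 4. Sections A.2 and A.3 prove the upper and lower bounds, Section A.4 proves the corollaries, and Section A.5 derives the leading constant.

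## A Theoretical analysis

### A.1 Auxiliary results

We draw the noise in advance as independent *tables*: the $n$-th query of a candidate $g$ uses the $n$-th entry of its table. Let $\Xi_g(n)$ be the sum of the first $n$ entries. Let $n_g(t)$ count the queries of $g$ in the first $t$ rounds. Within round $t$, we abbreviate $n_g(t-1)$ to $n_g$.

We write $\mathbb P_w,\mathbb E_w$ when conditioning on $w$, and $\bar{\mathbb P},\bar{\mathbb E}$ when conditioning on both $w$ and the tables.

With $V_t=\lambda_tI+\sum_gn_g\Phi_g\Phi_g^\top$, the normal equations read

$$w_t-w=V_t^{-1}\Big(\sum_g\Phi_g\Xi_g(n_g)+\zeta_t\Big),\qquad \zeta_t:=\rho_tz_t-\lambda_tw. \tag{1}$$

Since $\beta_t\ge1$, we have $\|\zeta_t\|\le\rho_t(\|z_t\|+\|w\|)$.

For $x\neq0$, define $Z_t(x)=z_t^\top V_t^{-1}x/\|V_t^{-1}x\|$, and let $Z_t(0)$ be the first coordinate of $z_t$. Under $\bar{\mathbb P}$, the matrix $V_t$ is determined by $z_1,\dots,z_{t-1}$. For each fixed $x$, the variables $Z_t(x)$ are therefore i.i.d. standard normal.

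A positive gap $\Delta_b$ equals one of the nonzero linear forms $(x_a-x_b)^\top w$. Summing over $a$ shows that, for every measurable $\psi\ge0$ and $r>0$,

$$\mathbb E\big[(1+\|w\|)^4\psi(\Delta_b);\,\Delta_b>0\big]\le C\!\int_0^\infty\!\psi,\qquad \int_{\|w\|\le r,\ \Delta_b>0}\!\psi(\Delta_b)\,dw\le Cr^{d-1}\!\int_0^\infty\!\psi. \tag{2}$$

**Lemma 1** ([18, 19]). *If $X$ has full column rank, then $\|(X^\top WX)^{-1}X^\top W\|$ is bounded uniformly over positive diagonal matrices $W$.*

Apply this to the matrix obtained by stacking $I$ and the $\Phi_g^\top$, with weights $\lambda_t$ and $n_g$. Zero weights are covered by continuity. We obtain a constant $\chi$, depending only on $\Phi$, such that

$$n_g\|V_t^{-1}\Phi_g\|\le\chi\qquad\text{for all }g\text{ and }t. \tag{3}$$

**Lemma 2.** *There is a constant $B\ge1$ with the following property. Suppose that, in round $t$, $\|\Xi_g(n_g)\|\le D+\epsilon n_g$ for all $g$, where $D,\epsilon\ge0$.*

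*(a) If $x_b\in\operatorname{range}\Phi_a$ (for example, if $b=a$) and $n_a\ge1$, then*

$$|\mu_t(b)-\mu(b)|\le B\epsilon+B(BD+\|\zeta_t\|)/n_a.$$

*(b) If $x=x_a$ or $x=x_a-x_b$, then*

$$x^\top(w_t-w)\ge-B\epsilon+\|V_t^{-1}x\|\big(\rho_tZ_t(x)-\lambda_t\|w\|-BD\big).$$

*Proof.* Write $\Xi_g(n_g)=\xi_g'+n_g\xi_g''$ with $\|\xi_g'\|\le D$ and $\|\xi_g''\|\le\epsilon$. By (3), the terms $\xi''_g$ contribute a vector of norm at most $N\chi\epsilon$ to (1). The terms $\xi_g'$ contribute at most $\|V_t^{-1}x\|\,D\sum_g\|\Phi_g\|$ in absolute value to $x^\top(w_t-w)$. This proves (b). For (a), we also use $n_a\|V_t^{-1}x_b\|\le\chi\|\Phi_a^+x_b\|$, which follows from (3). ∎

The lemma is algebraic. It remains true with any $w'$ in place of $w$, provided that $\Xi_g(n)$ is replaced by $\Xi_g(n)+n\Phi_g^\top(w-w')$.

**Lemma 3.** *For $\epsilon>0$, let $D(\epsilon)=\max_g\sup_{n\ge0}(\|\Xi_g(n)\|-\epsilon n)$. For all $y\ge0$,*

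$$\mathbb P(D(\epsilon)>y)\le4mN\exp\big(-\epsilon(y+\sigma)/(m\sigma^2)\big).$$

*Proof.* On this event, some signed coordinate of some $\Xi_g(n)$ with $n\ge1$ exceeds $(y+\epsilon/2+\epsilon n/2)/\sqrt m$. By the exponential martingale inequality, a walk with $\mathcal N(0,\sigma^2)$ steps crosses a line $\alpha+\gamma n$, with $\alpha,\gamma>0$, with probability at most $e^{-2\alpha\gamma/\sigma^2}$. A union bound gives $2mN\exp(-\epsilon(y+\epsilon/2)/(m\sigma^2))$. Finally, $\epsilon^2/2\ge\epsilon\sigma-\sigma^2/2$. ∎

**Lemma 4.** *Fix $w$, the tables, a block $\mathcal I$ of consecutive rounds, and a candidate $b$ with gap $\Delta>0$. Set $D=D(\Delta/(16B))$. Let $k>0$,*

$$\theta\ge\max_{t\in\mathcal I}\Big(\frac{BD}{\rho_t}+\frac{\|w\|}{\beta_t}\Big),\qquad J=\sum_{t\in\mathcal I}\bar{\mathbb P}(BD+\|\zeta_t\|>k).$$

*Then $\bar{\mathbb E}\,\#\{t\in\mathcal I:a_t=b\}\le C(1+J+k/\Delta)/Q(\theta)$.*

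*Proof.* Call a candidate *saturated* once it has $M=\lceil16Bk/\Delta\rceil$ queries, and *good* if its gap is at most $\Delta/4$. Call a round *regular* if $BD+\|\zeta_t\|\le k$, and *optimistic* if $Z_t(x_{a^*})\ge\theta$.

By Lemma 2(a), the score of a saturated candidate in a regular round is within $\Delta/8$ of its true value. By Lemma 2(b), an optimistic round has $\mu_t(a^*)\ge\mu(a^*)-\Delta/16$. A regular optimistic round therefore selects a candidate that is good or unsaturated.

Let $\tau$ count the rounds of $\mathcal I$ that begin with no good candidate saturated. Each regular optimistic round among these selects an unsaturated candidate, which can happen at most $NM$ times. Whether a round is counted by $\tau$ is known before $z_t$ is drawn. Hence $Q(\theta)\,\bar{\mathbb E}\tau\le NM+J$.

Once a good candidate is saturated, a regular round can select $b$ only if $b$ is unsaturated. The expected number of queries of $b$ is thus at most $\bar{\mathbb E}\tau+M+J$. ∎

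*Proof of Proposition 4.* Use the preceding argument with $\mathcal I=\{1,\dots,T\}$, $\theta=BD/\rho+\|w\|/\beta$ and $k=BD+\max_{t\le T}\|\zeta_t\|$. Every round is then regular, and $M=O(\sqrt{\log T})$ almost surely. The first $\tau$ rounds contain at most $NM$ optimistic rounds. By the strong law, optimistic rounds have density $Q(\theta)>0$, so $\tau=O(M)$. Finally, $n_b(T)\le\tau+M$. ∎

### A.2 Upper bound

*Proof of Proposition 2.* Let $\ell=\sqrt{\log T}$ and $\rho=\lambda\beta$, so that $\sigma h=\sigma+\rho\ell$. Fix $b$, and write $\Delta=\Delta_b$ and $D=D(\Delta/(16B))$. We split the regret due to $b$ over four events.

**(i) $\|w\|>2\ell$.** The contribution is at most $CTe^{-\ell^2}\,\mathbb E[\|w\|e^{\|w\|^2/4}]\le C$.

**(ii) $BD>\rho\ell/10$.** Given $w$, Lemma 3 bounds the probability by $Ce^{-c\Delta h/\sigma}$. By (2), the contribution is at most

$$CT\int_0^\infty\Delta\,e^{-c\Delta h/\sigma}\,d\Delta\le C\sigma^2T/h^2. \tag{4}$$

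Outside (i) and (ii), apply Lemma 4 with $k=5\rho\ell$ and $\theta=BD/\rho+\|w\|/\beta$. Here $J\le T\,\mathbb P(\|z_1\|>2\ell)\le2^{d/2}$. Since $1/Q(\theta)\le C(1+\theta)e^{\theta^2/2}$, the regret due to $b$, given $w$ and the tables, is at most

$$C(\Delta+\sigma h)(1+\theta)e^{\theta^2/2}.$$

**(iii) Neither (i) nor (ii) holds, and $BD>\rho/\ell$.** Now $\theta\le\ell/10+\|w\|$ and $\|w\|\le2\ell$, so $e^{\theta^2/2}\le T^{1/4}e^{\|w\|^2/2}$. The last factor cancels the prior density. Given $w$, Lemma 3 bounds the probability of the event by $Ce^{-c\Delta h/(\sigma\ell^2)}$. By the second inequality in (2), the contribution is at most

$$C\ell^dT^{1/4}\int_0^\infty(\Delta+\sigma h)e^{-c\Delta h/(\sigma\ell^2)}\,d\Delta\ \le\ C\sigma^2\ell^{d+4}T^{1/4}\ \le\ C\sigma^{4/3}T^{1/3}.$$

This is absorbed by the claimed bound, because

$$\sigma^{4/3}T^{1/3}=(\sigma h)^{2/3}(\sigma^2T/h^2)^{1/3}\le\sigma h+\sigma^2T/h^2. \tag{5}$$

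**(iv) Neither (i) nor (ii) holds, and $BD\le\rho/\ell$.** Now $\theta\le1/\ell+\|w\|/\beta$, so $e^{\theta^2/2}\le Ce^{\|w\|^2/(2\beta^2)}$. Since $\Delta\le C\|w\|$, the contribution is at most

$$C(1+\sigma h)\,\mathbb E\big[(1+\|w\|)^2e^{\|w\|^2/(2\beta^2)};\ \|w\|\le2\ell\big]\le C\Lambda(1+\sigma h).$$

Summing over $b$ proves the bound. Lemma 4 applies to any block of rounds, which gives the last assertion. ∎

### A.3 Lower bound

*Proof of Proposition 1.* The first query is independent of $w$, so $R_T\ge\mathbb E\max_a\mu(a)\ge c$. It suffices to prove the other two terms separately.

By Lemma 3, there is a constant $\epsilon_0$ with $\mathbb P(D(\epsilon_0)=0)\ge0.99$ for all $\sigma\le1$.

Since the problem is not revealing, some $\operatorname{range}\Phi_b$ does not contain the polytope $\operatorname{conv}\{x_g\}$. It does contain $x_b$, and the edges at a vertex span the directions of the polytope. There is therefore an edge $[x_a,x_b]$ with $x_a\notin\operatorname{range}\Phi_b$. Put $v=x_a-x_b$.

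**The term $\sigma h_T$.** We may assume $h_T>1$, so that the inequality defining $h_T$ is an equality. Restrict $w$ to a fixed ball on which all candidates other than $b$ have gap at least one, and restrict the tables to $\{D(\epsilon_0)=0\}$. This event has probability at least $c$.

Choose $q$ with $\Phi_b^\top q=0$ and $q^\top v=1$. If $n'$ earlier queries went to candidates other than $b$, then

$$1\le\|V_tq\|\,\|V_t^{-1}v\|\le C(\lambda_t+n')\|V_t^{-1}v\|.$$

By Lemma 2(b) and $\lambda_t\le\rho_t$, there is $C_1$ such that $Z_t(v)>C_1(1+n'/\rho_t)$ implies $v^\top w_t>0$, and hence $a_t\ne b$.

Let $X$ count the rounds $t\le T$ with $Z_t(v)>C_1+\sigma h_T/(2\rho_t)$. The number of suboptimal queries is then at least $\min\{X,\sigma h_T/(2C_1)\}$. Since $Q(y)\ge ce^{-y^2}$ for $y\ge0$,

$$\bar{\mathbb E}X\ge c\sum_{t\le T}e^{-\sigma^2h_T^2/\rho_t^2}=ch_T.$$

The variable $X$ is a sum of independent indicators, so the Paley–Zygmund inequality gives $\bar{\mathbb P}(X\ge\bar{\mathbb E}X/2)\ge c$. Thus $R_T\ge c\sigma h_T$.

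**The term $\sigma^2T/h_T^2$.** Let $h=\max\{\lceil h_T\rceil,h_0\}$ and $M=h^2$, where $h_0$ is a large integer constant chosen last. It suffices to prove $R_T\ge c\sigma^2T/h^2$. Since $R_T\ge c$, we may assume $T\ge4NM$. Below, $o(1)$ tends to zero as $h\to\infty$, uniformly in $T$, $\sigma$, the schedule and the values of $w$ considered.

Write $w=w^0+sv/\|v\|^2$ with $w^0\perp v$, so that $s=\mu(a)-\mu(b)$. Call the candidates other than $a$ and $b$ *outsiders*. Because $[x_a,x_b]$ is an edge, there is a unit ball $U$ in $v^\perp$ such that all outsiders have gap at least $16B\epsilon_0$ whenever $w^0\in U$ and $|s|\le1$. Choose $r$ with $\|w\|\le r-1$ for all such $w$.

*Step 1: outsiders and large perturbations are rare.* Call a round *wild* if $\rho_t(\|z_t\|+r)>2\sigma h$. By Markov's inequality for $e^{(\|z_t\|+r)^2/4}$, the expected number of wild rounds is at most $C\sum_te^{-\sigma^2h^2/\rho_t^2}\le Ch$. On $\{D(\epsilon_0)=0\}$, Lemma 4 with $k=2\sigma h$ and $\theta=r$ bounds the expected number of outsider queries by $Ch$.

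Define two events:

- $\mathcal B$: up to round $T$, there are at most $h^{3/2}$ wild rounds and at most $h^{3/2}$ outsider queries.
- $\mathcal E$: $\|\Xi_g(n)\|\le\min\{\epsilon_0n,\,C_2\sigma h\}$ for all $g$ and all $n\le M$.

For large $C_2$, Doob's inequality gives $\mathbb P(\mathcal E)\ge0.98$. The probability that $\|\Xi_g(n)\|>\epsilon_0n$ for some $g$ and some $n>M$ is $o(1)$. Markov's inequality therefore gives $\mathbb P_w(\mathcal E\setminus\mathcal B)=o(1)$.

*Step 2: choice of the trap.* Let $\mathcal F_l$ be the event that $l$ is the first candidate to receive $M$ queries. It is decided within $NM$ rounds. On $\mathcal B$, that candidate is $a$ or $b$. For each $w^0\in U$, we can thus fix $l\in\{a,b\}$ with $\mathbb P_{w^0}(\mathcal F_l)\ge0.4$.

The relative entropy between the laws of the first $NM$ rounds under $w^0$ and $w$ is at most $CMs^2/\sigma^2$. By Pinsker's inequality, there is a constant $\eta\in(0,1]$ such that

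$$\mathbb P_w(\mathcal F_l\cap\mathcal E)\ge1/4\qquad\text{whenever }|s|\le\eta\sigma/h.$$

Set $(i,j)=(a,b)$ if $l=a$ and $x_b\notin\operatorname{range}\Phi_a$. Otherwise, set $(i,j)=(b,a)$. In every case,

$$x_i\in\operatorname{range}\Phi_l,\qquad x_j\notin\operatorname{range}\Phi_i.$$

Now choose $q$ with $\Phi_i^\top q=0$ and $x_j^\top q=1$. Take $0<|s|\le\eta\sigma/h$, with the sign that makes $j$ optimal.

*Step 3: the optimal candidate is abandoned.* Let $\gamma=A\sigma/h$, where the constant $A$ is fixed below. Let $\mathcal T$ be the intersection of three independent events:

- $\|\Xi_i(n)-\Xi_i(M)\|\le C_2\sigma h+\sigma n/h$ for all $n\ge M$.
- $\|\Xi_j(2M)-\Xi_j(M)+2M\gamma\,\Phi_j^\top q\|\le\sigma h$.
- $\|\Xi_j(n)-\Xi_j(2M)\|\le C_2\sigma h$ for $2M\le n\le3M$.

For large $C_2$, the first and third events have probability at least $1/2$, by Lemma 3 and Doob's inequality. The second asks a standard normal vector to lie within distance one of $-2A\Phi_j^\top q$. Hence $\mathbb P(\mathcal T)\ge p$ for some $p=p(A)>0$.

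The event $\mathcal F_l\cap\mathcal E$ depends only on the initializations and the first $M$ entries of each table, so it is independent of $\mathcal T$. For large $h_0$, it follows that

$$\mathbb P_w(\mathcal F_l\cap\mathcal E\cap\mathcal T\cap\mathcal B)\ge p/4-o(1)\ge p/8.$$

On this event, consider a round $t\le T$ that is not wild and has $2M\le n_j\le2M+h^{3/2}$. We compare the data with $w'=w-\gamma q$. The residual sums $\Xi_g'=\Xi_g(n_g)+n_g\gamma\Phi_g^\top q$ satisfy

$$\|\Xi_i'\|\le2C_2\sigma h+\sigma n_i/h,\qquad \|\Xi_g'\|\le(2C_2+1)\sigma h+CA\sigma h^{1/2}\quad(g\ne i).$$

If $h_0$ is large in terms of $A$, then $\|w'\|\le r$, and Lemma 2 applies to $w'$ with $D=(2C_2+2)\sigma h$ and $\epsilon=\sigma/h$. Both $n_j$ and $n_l$ are at least $M$. Therefore

$$|\mu_t(g)-x_g^\top w'|\le C_3\sigma/h\qquad(g=i,j),$$

where $C_3$ does not depend on $A$. Also, $(x_i-x_j)^\top w'=\gamma-|s|\ge(A-1)\sigma/h$. Taking $A=2C_3+2$, and then fixing $h_0$, gives $a_t\ne j$.

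In this range, $n_j$ can increase only in wild rounds, so it never exceeds $2M+h^{3/2}$. Thus $n_i(T)\ge T-4M\ge T/2$, and the expected regret at $w$ is at least $p|s|T/16$.

Under the prior, $w^0$ and $s$ are independent Gaussian variables. Integrating over $w^0\in U$ and the chosen interval of $s$ gives $R_T\ge cT(\eta\sigma/h)^2$. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* For problems that are not revealing, combine Propositions 1 and 2 with $h_T\le h$. For the calibrated schedule, $h=1+\sigma\sqrt{\log T}$.

Suppose that the problem is revealing. In round $t\ge2$, some candidate has at least $(t-1)/N$ queries. Lemma 2(a) with $\epsilon=0$ bounds the error of every score by

$$E_t=\frac Ct\Big(\max_{g,\,n\le t}\|\Xi_g(n)\|+\|\zeta_t\|\Big).$$

Doob's inequality gives $\mathbb E_wE_t^4=O((1+\|w\|)^4t^{-2})$. Selecting $b$ requires $\Delta_b\le2E_t$. By Markov's inequality and (2), the expected regret in round $t$ is

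$$O\Big(\int_0^\infty\Delta\min\{1,t^{-2}\Delta^{-4}\}\,d\Delta\Big)=O(1/t).$$

Summing over $t$ completes the proof. ∎

*Proof of Corollary 2.* The lower bound follows from Proposition 1 and (5), which holds for every $h>0$. The stated schedule has $h=1+(\sigma T)^{1/3}$, so Proposition 2 gives the upper bound. For an unknown horizon, use this schedule on consecutive blocks of lengths $4,8,16,\dots$, keep all data, and sum the block bounds. ∎

### A.5 Leading constant

*Proof of Proposition 3.* In this proof, constants may also depend on $\sigma$, $\lambda$ and $\beta$. Fix $a\ne b$, put $v=x_a-x_b$, and again write $w=w^0+sv/\|v\|^2$. Until Step 5, fix $w^0\perp v$ at which $a$ and $b$ are strictly better than all outsiders.

*Step 1: an identity for the scores.* Since $\Phi$ is invertible, there are vectors $q_g$ with $\Phi_g^\top q_g=u$ and $\Phi_{g'}^\top q_g=0$ for $g'\ne g$. They satisfy $\|q_g\|=\kappa_g$ and $V_tq_g=\lambda q_g+n_gx_g$. Let $S_g(n)=u^\top\Xi_g(n)$, which is a walk with $\mathcal N(0,\sigma^2)$ steps. Multiplying (1) by $q_g^\top V_t$ gives

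$$n_g\big(\mu_t(g)-\mu(g)\big)=S_g(n_g)+\rho\,q_g^\top z_t-\lambda\,q_g^\top w_t. \tag{6}$$

By (1), (3) and the invertibility of $\Phi$,

$$\|w_t-\rho V_t^{-1}z_t\|\le\Gamma,\qquad \|V_t^{-1}\|\le\frac{C}{1+\min_gn_g}, \tag{7}$$

where $\Gamma=2\|w\|+\chi\sum_g\sup_{n\ge1}\|\Xi_g(n)\|/n$ is almost surely finite. The last two terms of (6) are therefore $O(\sqrt{\log t})$ almost surely, uniformly over bounded $w$.

Every candidate $g$ is queried infinitely often. Indeed, if $z_t$ is within distance one of $AV_tq_g/\rho$, then $\|w_t-Aq_g\|\le\Gamma+\beta$. This selects $g$ when $A$ is large in terms of $\Gamma$. Given the tables and the past, the probability of this event is bounded below for as long as $n_g$ stays bounded.

*Step 2: a large lead persists.* Let $\nu_g(y)=\min\{n:S_g(n)\le-y\}$. Almost surely, $|S_g(n)|\le n^{1/2+o(1)}$ and $\nu_g(y)=y^{2+o(1)}$. The first fact and the lower bound on $\nu_g$ follow from the law of the iterated logarithm. The upper bound follows from $\mathbb P(\nu_g(y)>n)\le C(1+y)/\sqrt n$ and Borel–Cantelli along $y=2^k$.

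We claim that the following holds almost surely for all large $t$, uniformly over bounded $w$, whenever $\{i,j\}=\{a,b\}$:

$$|s|\le t^{-1/2},\quad n_i(t)\ge t/2,\quad n_j(t)\le\sqrt t\quad\Longrightarrow\quad n_j(t^3)\le\nu_j(t^{1/3})\le t^{3/4}. \tag{8}$$

To see this, note that $\nu_j(t^{1/3})=t^{2/3+o(1)}>\sqrt t$. Consider any round in $(t,t^3]$ with $n_j=\nu_j(t^{1/3})$. By (6), the score of $j$ is below its true value by at least $t^{-1/3+o(1)}$. The error in the score of $i$ is at most $t^{-1/2+o(1)}$. Hence $j$ is not selected.

*Step 3: a tie has a winner.* Let $s=0$. Say that $i$ *wins* if the other member $j$ of the pair has $n_j(t)\le\sqrt t$ for all large $t$. By Proposition 4, outsiders receive $O(\sqrt{\log t})$ queries. If $n_j(t)\le\sqrt t$ at one sufficiently large $t$, then applying (8) at $t,t^2,t^4,\dots$ shows that $i$ wins. We show that such times exist almost surely.

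Let $\mathcal G_k$ be generated by all initializations, the outsiders' tables, and the first $k$ entries of the tables of $a$ and $b$. Let $i$ be the first of the pair to receive $k$ queries, and let $j$ be the other. These labels are $\mathcal G_k$-measurable. Define

$$\mathcal H_k=\big\{S_j(2k)\le-10\sigma\sqrt k\big\}\cap\big\{S_i(n)\ge-2\sigma n/\sqrt k\ \text{ for all }n\ge k\big\}.$$

Whenever $|S_a(k)|,|S_b(k)|\le\sigma\sqrt k$, the line-crossing bound used in Lemma 3 gives

$$\mathbb P(\mathcal H_k\mid\mathcal G_k)\ge Q(11)(1-e^{-4}).$$

The condition on $S_a(k)$ and $S_b(k)$ has a fixed positive probability for each $k$. By the Hewitt–Savage law, it holds infinitely often almost surely. Lévy's zero–one law, applied to $\bigcup_{k\ge k_0}\mathcal H_k$ for each $k_0$, then shows that $\mathcal H_k$ occurs infinitely often.

On $\mathcal H_k$ with $k$ large, consider a round $t\le4k^2$ with $n_j=2k$. Then $n_i\ge k$, and (6) gives

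$$\mu_t(j)-\mu(j)<-4\sigma/\sqrt k,\qquad \mu_t(i)-\mu(i)>-3\sigma/\sqrt k.$$

So $j$ is not selected, and $n_j(4k^2)\le2k$, as required. The winning probabilities therefore satisfy $\pi_a(w^0)+\pi_b(w^0)=1$.

*Step 4: near a tie.* Let $L=\sqrt{2\log T}$ and $s=\delta/L$, where $\delta>0$ is fixed. We show that

$$\frac{\mathbb E_wn_b(T)}{T}\longrightarrow\pi_b(w^0)\,e^{-2\delta\rho\kappa_a/\sigma^2}. \tag{9}$$

The assertions in this step hold outside events whose probability tends to zero.

Put $t_0=\lceil L\rceil$ and $t_1=t_0^3$. The laws of the first $t_0$ rounds under $w$ and $w^0$ have relative entropy $O(1/L)$. By Steps 1 and 3, $\min_gn_g(t_0)\to\infty$ in probability, and the events

$$\mathcal W_i=\{n_i(t_0)\ge t_0/2,\ n_j(t_0)\le\sqrt{t_0}\}$$

satisfy $\mathbb P_w(\mathcal W_i)\to\pi_i(w^0)$.

By Lemma 4 with $k=CL$ and Markov's inequality, outsiders receive at most $L^2$ queries up to round $T$. On $\mathcal W_i$, (8) then gives $n_j(t_1)\le\nu_j(t_0^{1/3})$ and $n_i(t_1)\ge L^3/2$.

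We have $\max_{t\le T}\|z_t\|=O(L)$. By (7), $\|w_t\|=o(L)$ uniformly over $t_1<t\le T$. By (6), any candidate with at least $L^3/2$ queries has score error $o(1/L)$. Once both $a$ and $b$ have that many queries, $b$ is not selected again up to round $T$. In particular, $n_b(T)=o(T)$ on $\mathcal W_a$.

On $\mathcal W_b$, uniformly over $t_1<t\le T$,

$$n_a\big(\mu_t(a)-\mu_t(b)\big)=S_a(n_a)+\frac{(\delta+o(1))\,n_a}{L}+\rho\,q_a^\top z_t+o(L).$$

For $\gamma>0$, set $Y(\gamma)=-L^{-1}\min_{n\ge0}(S_a(n)+\gamma n/L)$. This variable has the law of the maximum, on a grid of mesh $L^{-2}$, of a Brownian motion with variance parameter $\sigma^2$ and drift $-\gamma$. It therefore converges in law to an exponential variable with rate $2\gamma/\sigma^2$. Deleting the first $t_0$ steps of the walk changes $Y(\gamma)$ by $o(1)$ in probability, so it is asymptotically independent of $\mathcal W_b$.

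Fix $0<\epsilon<\min\{\delta,1/2\}$, and consider two cases on $\mathcal W_b$.

- **$Y(\delta+\epsilon)>(1+\epsilon)\rho\kappa_a$.** Let $n^*$ attain the minimum defining $Y(\delta+\epsilon)$. Since $S_a(n^*)\le-\rho\kappa_aL$, we have $n^*\ge\nu_a(t_0^{1/3})\ge n_a(t_1)$. Since $S_a(n^*)\le-\delta n^*/L$, we have $n^*\le L^3$. Because $TQ(L)\to0$, we also have $q_a^\top z_t\le\kappa_aL$ for all $t\le T$. The score difference is thus negative whenever $n_a=n^*$. Hence $n_a(T)\le L^3$ and $n_b(T)=T-o(T)$.

- **$Y(\delta-\epsilon)<(1-2\epsilon)\rho\kappa_a$.** The score difference is positive whenever $q_a^\top z_t\ge(1-\epsilon)\kappa_aL$. The number of such rounds in $(t_1,T^{1-\epsilon}]$ is binomial with mean $T^{\epsilon(1-\epsilon)+o(1)}$, so it exceeds $2L^3$. Each of them selects $a$ or an outsider. Hence $a$ has $L^3$ queries by round $T^{1-\epsilon}$, and $n_b(T)\le T^{1-\epsilon}$.

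Letting $T\to\infty$ and then $\epsilon\downarrow0$ proves (9).

*Step 5: integration over the prior.* We have

$$R_T=\sum_{a\ne b}\mathbb E\big[(\mu(a)-\mu(b))\,n_b(T);\ a^*=a\big].$$

In Section A.2, events (i), (iii) and (iv) contribute $O(T^{1/3})$. By the integrand in (4), gaps larger than $A/L$ contribute at most $CTL^{-2}\int_A^\infty\delta e^{-c\delta}\,d\delta$ on event (ii). We may therefore restrict to $s=\delta/L$ with $\delta\le A$, apply bounded convergence, and then let $A\to\infty$.

The variable $s\sim\mathcal N(0,\|v\|^2)$ is independent of $w^0$. For almost every $w^0$, either $a$ and $b$ are strictly the best two, or an outsider is strictly better than both. In the latter case, $a^*\ne a$ for small $s$. Define

$$p_{ab}=\frac{\mathbb E\big[\pi_b(w^0);\ a\text{ and }b\text{ are the best two at }w^0\big]}{\sqrt{2\pi}\,\|x_a-x_b\|},\qquad \bar v=\frac{\sum_{a\ne b}p_{ab}\,\kappa_a^{-2}}{\sum_{a\ne b}p_{ab}}. \tag{10}$$

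Then (9) gives

$$\frac{L^2}{T}R_T\longrightarrow\sum_{a\ne b}p_{ab}\int_0^\infty\delta\,e^{-2\delta\rho\kappa_a/\sigma^2}\,d\delta=\frac{\sigma^4}{4\rho^2}\sum_{a\ne b}\frac{p_{ab}}{\kappa_a^2}.$$

Since $\pi_a+\pi_b=1$, the sum $p_{ab}+p_{ba}$ is the density at $0^+$ of $\mu(a)-\mu(b)$ on the event that $a$ is best and $b$ is second. Summing over ordered pairs gives $\varrho=2\sum_{a\ne b}p_{ab}$. Substituting $L^2=2\log T$ and $\rho=\lambda\beta$ completes the proof. ∎
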